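# SHORT PROOFS OF ZOLEZZI'S CRITERIA FOR WELL-POSEDNESS AND CONDITIONING

Claude

*Autonomous unpublished manuscript*

We reprove Zolezzi's characterization of well-posedness by perturbations, and the resulting bound on the condition number, with a modulus of one variable. For constrained problems with a Lipschitz objective, an upper semicontinuous value function and a finite, vanishing excess of the feasible sets, we deduce well-posedness directly from Tikhonov well-posedness. Under quadratic growth, completing a square gives his explicit forcing function. It has to be truncated when the growth is only local.

**Keywords:** well-posedness by perturbations, forcing function, condition number.

**AMS subject classification:** 49K40, 90C31

## 1 Introduction

Well-posedness by perturbations [1] requires approximate solutions of nearby problems to converge to the solution of a given problem. Well-conditioning requires exact solutions to converge at a linear rate in the parameter.

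Zolezzi [2] connected the two properties through lower estimates by forcing functions. His main result has an abstract form [2, th. 4.1, 4.2], which extends a criterion of Bennati [3], and an explicit form for constrained problems [2, th. 6.1, 6.3]. We prove both from the definitions.

The principal simplification concerns the explicit form. The proof of well-posedness in [2, th. 6.1] builds a quadratic lower estimate and shows that it is forcing by two subsequence arguments. It then invokes the abstract criterion. Our proof uses none of these steps, and needs neither quadratic growth nor a closed feasible set. The forcing property of the quadratic estimate becomes an algebraic identity.

For the abstract criterion, whose original proof is already short, the gain is in structure rather than length. Adding the size of the perturbation to the optimality gap removes the parameter, so one monotone function replaces a family of infima over spheres. The converse implication and the abstract bound on the condition number are immediate, and we check them as in [2].

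The ingredients have precedents. The monotone modulus is classical for Tikhonov well-posedness [4, ch. I]. Passing to a nearby feasible point is the usual way to compare Tikhonov and Levitin–Polyak well-posedness, see [5] and [6, th. 1]. The same device occurs in the proofs of [2, th. 5.2, 6.1]. For stability estimates derived from growth conditions, see [7] and [8, sect. 4.4].

Section 2 fixes the terminology. Section 3 shows that three assumptions used tacitly in [2, th. 6.1, 6.3] cannot be omitted. Section 4 treats the abstract criterion. Section 5, which is independent of Section 4, treats constrained problems.

## 2 Definitions and notations

Let $X$ and $P$ be real normed spaces, $L\subset P$ a closed ball of positive radius about $p^*$, and $F:X\times L\to(-\infty,+\infty]$. Problem $(p)$ is to minimize $F(\cdot,p)$. Put
$$V(p)=\inf_{x\in X}F(x,p),\qquad \operatorname{argmin}(p)=\{x:F(x,p)=V(p)<+\infty\},$$
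$$d(p)=\|p-p^*\|,\qquad D(x,p)=F(x,p)-V(p)\ge0,$$
the gap $D$ being defined when $V$ is finite. Sequences $p_n\to p^*$ lie in $L$ and may take the value $p^*$. We write $a_+=\max\{a,0\}$.

Problem $(p^*)$ is *well-posed*, with solution $u^*$, if

(1) $\operatorname{argmin}(p^*)=\{u^*\}$;

(2) $V$ is finite on $L$;

(3) $p_n\to p^*$ and $D(x_n,p_n)\to0$ imply $x_n\to u^*$.

It is *Tikhonov well-posed* if (1) holds and every minimizing sequence of $F(\cdot,p^*)$ converges to $u^*$.

It is *well-conditioned* if (1) holds, every $\operatorname{argmin}(p)$ is nonempty, and some constant $K$ satisfies
$$\limsup_{p\to p^*,\ p\ne p^*}\|m(p)-u^*\|/d(p)\le K\tag{4}$$
for all selections $m(p)\in\operatorname{argmin}(p)$. The infimum of these $K$ is the *condition number*.

A function $\alpha:[0,+\infty)\times L\to\mathbb R$ is *forcing* if
$$p_n\to p^*,\quad t_n\ge0,\quad\limsup\alpha(t_n,p_n)\le0\quad\Longrightarrow\quad t_n\to0.\tag{5}$$
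The estimate under study is
$$D(x,p)\ge\alpha(\|x-u^*\|,p),\qquad x\in X,\ p\in L.\tag{6}$$

In a *constrained problem* we are given nonempty sets $G(p)\subset X$ and a real function $f$ on their union $G(L)$. Then $F(x,p)$ equals $f(x)$ on $G(p)$ and $+\infty$ elsewhere. The relevant assumptions are the following:

(7) $f$ is Lipschitz on $G(L)$ with constant $H$;

(8) $V$ is upper semicontinuous at $p^*$;

(9) the excess $\varphi(p)=\sup_{x\in G(p)}\operatorname{dist}(x,G(p^*))$ is finite on $L$ and tends to $0$ as $p\to p^*$;

(10) problem $(p^*)$ is Tikhonov well-posed with solution $u^*$.

In the terminology of [2], the modulus of problem $(p^*)$ is *superquadratic* if there are $Q>0$ and $r_0\in(0,+\infty]$ with
$$f(y)-V(p^*)\ge Q\|y-u^*\|^2\quad\text{for } y\in G(p^*),\ \|y-u^*\|\le r_0.\tag{11}$$

Theorem 6.1 of [2] assumes (7)–(11), without mentioning the finiteness of $\varphi$, for a Hilbert space $X$ and a closed set $G(p^*)$. It asserts that problem $(p^*)$ is well-posed and that
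$$\alpha(t,p)=Qt^2-(2Qt+H)\bigl(\varphi(p)+d(p)\bigr)+V(p^*)-V(p)\tag{12}$$
is forcing and satisfies (6).

## 3 Examples

In this section $X=P=\mathbb R$, $L=[-1,1]$ and $p^*=0$.

**Example 3.1** Let $f(x)=|x|$ and $G(p)=\mathbb R$. Conditions (7)–(11) hold for any $Q>0$, with $r_0=1/Q$. At $p=0$, estimate (6) for the function (12) reads $|x|\ge Qx^2$, which fails for large $|x|$.

In general, taking $p=p^*$ shows that (12) can satisfy (6) only if (11) holds with $r_0=+\infty$. This is the form of (11) used in the proof in [2]. Theorem 5.2 covers that case, and gives a truncated estimate when $r_0$ is finite.

**Example 3.2** Let $f(x)=x$, $G(p)=[0,1]$ for $|p|<1$, and $G(\pm1)=\mathbb R$. Conditions (7)–(11) hold except that $\varphi(\pm1)=+\infty$. Since $V(\pm1)=-\infty$, condition (2) fails. So finiteness cannot be dropped from (9), although it can always be arranged by shrinking $L$.

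**Example 3.3** Let $f(x)=x$, $G(0)=[0,1]$, and $G(p)=(0,1]$ for $p\ne0$. Conditions (7)–(11) hold and $\varphi=V=0$, yet no problem $(p)$ with $p\neq0$ has a minimizer. Existence of minimizers must therefore be assumed in [2, th. 6.3], as it is in [2, th. 4.2].

## 4 An approach by a modulus of one variable

The next result is [2, th. 4.1], with the additional information (ii). Finiteness of $V$ is part of (i), so assuming it throughout loses nothing.

**Theorem 4.1** *Let $V$ be finite on $L$, let $u^*\in X$, and consider these properties:*

(i) *problem $(p^*)$ is well-posed with solution $u^*$;*

(ii) *estimate (6) holds with $\alpha(t,p)=c(t)-d(p)$, for some nondecreasing $c:[0,+\infty)\to[0,1]$ that is positive on $(0,+\infty)$;*

(iii) *estimate (6) holds with some forcing function.*

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *If $F(\cdot,p^*)$ is lower semicontinuous at $u^*$, then* (iii) $\Rightarrow$ (i).

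Proof. Assume (i) and put
$$c(t)=\min\bigl\{1,\ \inf\{D(x,p)+d(p):\ p\in L,\ \|x-u^*\|\ge t\}\bigr\}.$$
This function is nondecreasing, and (3) says exactly that it is positive for $t>0$. Taking $t=\|x-u^*\|$ gives (ii).

The function $\alpha$ in (ii) is forcing. Indeed, the premise of (5) gives $c(t_n)\to0$. For each $\epsilon>0$ we eventually have $c(t_n)<c(\epsilon)$, and so $t_n<\epsilon$.

Under (iii), condition (3) follows from (5) with $t_n=\|x_n-u^*\|$. In particular, all minimizing sequences of problem $(p^*)$ converge to $u^*$. Lower semicontinuity makes $u^*$ a minimizer, and constant sequences show that there is no other. □

The bound of [2, th. 4.2] is estimate (6) evaluated at a minimizer.

**Theorem 4.2** *Let every $\operatorname{argmin}(p)$ be nonempty, let $\alpha$ satisfy (6), and suppose that*
$$\sup\{t\ge0:\alpha(t,p)\le0\}\le K\,d(p),\qquad p\in L.$$
*Then problem $(p^*)$ is well-conditioned, with condition number at most $K$.*

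Proof. If $m\in\operatorname{argmin}(p)$, then $\alpha(\|m-u^*\|,p)\le D(m,p)=0$, so $\|m-u^*\|\le K\,d(p)$. This gives (4), and for $p=p^*$ it gives (1). □

**Remark 4.1** The same argument yields [2, th. 4.3]. Assume (1), and let $m(p)\in\operatorname{argmin}(p)$ be a selection with $m(p)\to u^*$ as $p\to p^*$. Put
$$k(t,p)=\inf\{D(x,p):\|x-m(p)\|=t\}\in[0,+\infty].$$
The conclusion of (3) is then equivalent to $\|x_n-m(p_n)\|\to0$, so property (5) for $k$ implies well-posedness. Conversely, under well-posedness define $c$ with $m(p)$ in place of $u^*$. Then $k(t,p)\ge c(t)-d(p)$, and $k$ satisfies (5).

## 5 Application to mathematical programming

We now consider constrained problems. By (7) and (10),
$$0\le f(y)-V(p^*)\le f(x)-V(p^*)+H\|x-y\|,\qquad x\in G(p),\ y\in G(p^*).\tag{13}$$
This inequality gives the first assertion of [2, th. 6.1] without any forcing function.

**Theorem 5.1** *Under (7)–(10), problem $(p^*)$ is well-posed.*

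Proof. Condition (1) is part of (10). Taking the infimum over $y$ in (13) gives $f\ge V(p^*)-H\varphi(p)$ on the nonempty set $G(p)$, whence (2).

Let $p_n\to p^*$ and $D(x_n,p_n)\to0$. Eventually $x_n\in G(p_n)$, so (9) provides $y_n\in G(p^*)$ with $\|x_n-y_n\|\to0$. By (8), $\limsup f(x_n)\le V(p^*)$, and (13) shows that $y_n$ is minimizing for problem $(p^*)$. Hence $y_n\to u^*$ by (10), and $x_n\to u^*$. □

We turn to the explicit estimate. Under (10) and (11) there is $r\in(0,+\infty]$ such that
$$f(y)-V(p^*)\ge Q\min\{\|y-u^*\|,r\}^2,\qquad y\in G(p^*).\tag{14}$$
Indeed, define $r$ by letting $Qr^2$ be the infimum of the left side over those $y\in G(p^*)$ with $\|y-u^*\|>r_0$. This infimum is positive by (10). If $r_0=+\infty$, then $r=+\infty$ and the truncations below disappear.

As in [2, remark 6.1], we allow bounds in place of the exact excess and value. Let $\psi$ and $\delta$ be real functions on $L$ with
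$$\psi\ge\varphi,\qquad\delta\le V(p^*)-V,\qquad\psi(p_n)\to0\ \text{ and }\ \liminf\delta(p_n)\ge0\ \text{ whenever }p_n\to p^*.\tag{15}$$
By (8) and (9), the choice $\psi=\varphi+d$, $\delta=V(p^*)-V$ is admissible. With this choice the function $\alpha$ below is (12), and the case $r=+\infty$ is the second assertion of [2, th. 6.1].

**Theorem 5.2** *Assume (7)–(10), (14) and (15), and put*
$$\alpha(t,p)=Qt^2-(2Qt+H)\psi(p)+\delta(p),\qquad\alpha_r(t,p)=\alpha(\min\{t,r\},p).$$
*Then $\alpha$ and $\alpha_r$ are forcing, and $\alpha_r$ satisfies (6).*

Proof. Completing the square gives
$$Q(t-\psi)^2=\alpha+Q\psi^2+H\psi-\delta.$$
Along sequences as in the premise of (5), the right side has upper limit at most $0$. Hence $t_n-\psi(p_n)\to0$, and $t_n\to0$. So $\alpha$ is forcing. The same holds for $\alpha_r$, since $\min\{t_n,r\}\to0$ implies $t_n\to0$.

Estimate (6) is trivial outside $G(p)$. Let $x\in G(p)$ and $t=\min\{\|x-u^*\|,r\}$. Given $s>\psi(p)$, choose $y\in G(p^*)$ with $\|x-y\|\le s$. Then $\min\{\|y-u^*\|,r\}\ge(t-s)_+$. Combine (14) with (13), use $f(x)-V(p^*)\le D(x,p)-\delta(p)$, and let $s\downarrow\psi(p)$. This gives
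$$Q\,(t-\psi(p))_+^2\le D(x,p)+H\psi(p)-\delta(p).\tag{16}$$
Since $(t-\psi)_+^2\ge t^2-2t\psi$ for $t,\psi\ge0$, we obtain $\alpha(t,p)\le D(x,p)$. □

Inequality (16) also gives [2, th. 6.3], with an explicit constant.

**Theorem 5.3** *Assume (7)–(11) and (15), and let every $\operatorname{argmin}(p)$ be nonempty. Suppose that, for some $Q_1,Q_2\ge0$,*
$$\psi(p)\le Q_1\,d(p),\qquad H\psi(p)-\delta(p)\le Q_2\,d(p)^2,\qquad p\in L.$$
*Then problem $(p^*)$ is well-posed and well-conditioned, with condition number at most $Q_1+\sqrt{Q_2/Q}$.*

Proof. Well-posedness is Theorem 5.1. Take $r$ as in (14). For $m\in\operatorname{argmin}(p)$ we have $D(m,p)=0$, so (16) yields
$$\min\{\|m-u^*\|,r\}\le\bigl(Q_1+\sqrt{Q_2/Q}\bigr)\,d(p).$$
For $p$ near $p^*$ the right side is less than $r$, so the minimum equals $\|m-u^*\|$. This proves (4). □

**Remark 5.1** The route indicated in [2] applies Theorem 4.2 to $\alpha$. It needs $r_0=+\infty$ and leads to the constant $Q_1+\sqrt{Q_1^2+Q_2/Q}$. Theorem 5.3 needs only local quadratic growth, and its constant is smaller whenever $Q_1>0$.

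## REFERENCES

[1] T. Zolezzi. Well-posedness criteria in optimization with application to the calculus of variations. *Nonlinear Anal. TMA* **25** (1995), 437–453.

[2] T. Zolezzi. Well-posedness and conditioning of optimization problems. *Pliska Stud. Math. Bulgar.* **12** (1998), 267–280.

[3] M. L. Bennati. Well-posedness by perturbations in optimization problems and metric characterizations. *Rend. Mat.* **16** (1996), 613–623.

[4] A. Dontchev, T. Zolezzi. Well-Posed Optimization Problems. Lecture Notes in Math. **1543**, Springer, 1993.

[5] J. P. Revalski, N. V. Zhivkov. Well-posed constrained optimization problems in metric spaces. *J. Optim. Theory Appl.* **76** (1993), 145–163.

[6] M. V. Dolgopolik. Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems. arXiv:2508.16462, 2025.

[7] H. Attouch, R. J.-B. Wets. Quantitative stability of variational systems II. A framework for nonlinear conditioning. *SIAM J. Optim.* **3** (1993), 359–381.

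[8] J. F. Bonnans, A. Shapiro. Perturbation Analysis of Optimization Problems. Springer, 2000.
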